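# The Price of Symmetry in Attract-Repel Embeddings of Undirected Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An undirected network can be embedded with two vectors per node (a target and a context) or with a single attract-repel (AR) vector. It has been argued that the first option is wasteful because it ignores symmetry. We show that the saving can almost vanish when links are predicted by the sign of a score, as in logistic models. With node biases, a two-embedding model of dimension $d$ always converts to an AR model of dimension $2d$, and for every $d\ge1$ we construct a network on $O(d2^d)$ nodes that needs exactly $2d$. For large $d$, $4d^7$ nodes suffice to force $2d-10$. Doubling is also typical in a random model where the same $d$ attributes attract in one community and repel in another. With at least $d^6$ nodes per community, AR embeddings need $(2-o(1))d$ dimensions with high probability, even if they may err on a fraction of order $d^{-5}$ of the pairs. The main tool is a nearly tight lower bound on the number of positive eigenvalues of a symmetric matrix with the signs of a random geometric network.

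## 1 Introduction

Latent space models give each node of a network a vector and score each pair of nodes by a product of their vectors. The dot product handles heterophily poorly, and there are two standard repairs. One gives node $i$ a target $t_i$ and a context $c_i$, and uses the score $t_i\cdot c_j$. The other is the attract-repel decomposition of Peysakhovich and Bottou (2021), which uses $a_i\cdot a_j-r_i\cdot r_j$.

Peysakhovich and Bottou argue that two embeddings are more than an undirected network needs. This is correct when scores must equal edge weights. The matrix of scores is then symmetric, so it has an AR decomposition of the same rank, with half as many parameters. However, models such as logistic PCA pass their scores through a link function, and so does the logistic AR model of Peysakhovich et al. (2023). To fit an unweighted network, such a model needs only the *signs* of its scores to be symmetric. We ask how much of the saving survives.

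We show that in the worst case one number per node survives. With node biases, a two-embedding model of dimension $d$ stores $2d+2$ numbers per node. There are networks that it fits perfectly for which every AR model with a perfect fit stores at least $2d+1$. Without biases we determine the worst case to within one dimension.

These extremal networks have size exponential in $d$, so we next study networks of polynomial size. Take $n\ge d^6$ random unit vectors $x_i\in\mathbb R^d$, with $d$ large. We show that, with high probability, every symmetric matrix whose entries have the signs of $x_i\cdot x_j$ has at least $d-4$ positive eigenvalues, whatever its rank. A version of this bound ignores the diagonal and tolerates a few errors. It implies that a random network with one homophilous and one heterophilous community of this size needs $(2-o(1))d$ AR dimensions, although two embeddings of dimension $d$ fit it perfectly.

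## 2 Related Work

Indefinite latent space models go back at least to the eigenmodel of Hoff (2007). Chanpuriya et al. (2020) show that logistic models with two embeddings fit bounded degree networks in low dimension. The closest work to ours is Chanpuriya et al. (2023), who transfer such results to attract-repel models by averaging the score matrix with its transpose. That step can double the rank. We show that no other conversion does better in the worst case. We know of no earlier lower bound of this kind for networks.

Without biases, the two-embedding dimension is the sign-rank of the network with its diagonal left free. Sign-rank can be bounded below by spectral methods (Forster, 2002), counting (Alon et al., 2016) and topology (Frick et al., 2026). Bindua et al. (2026) study a version that allows errors. A lower bound on sign-rank applies to both models, so it cannot separate them. We instead count positive and negative eigenvalues separately.

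Minimum rank and inertia have been studied extensively for patterns with prescribed zeros, in both symmetric and nonsymmetric versions (see Fallat and Hogben, 2011). Kwan and Wigderson (2023) use matrix scaling to bound inertia in that setting. Prescribed zeros make a gap easy to obtain, since a block with the pattern of the identity matrix is positive definite. Our setting prescribes neither zeros nor a diagonal.

Several ingredients are borrowed. Replacing a degenerate position by a cluster of perturbed copies is familiar from realizability problems (Shor, 1991). Our normalization is an analogue, for an indefinite form, of the position used by Forster (2002), and we obtain it by minimizing over a group orbit as in Kempf and Ness (1979). Bounding the dimension of an orthogonal representation through a smallest eigenvalue follows Lovász (1979). Klartag and Regev (2011) use the spectrum of the orthogonality relation on the sphere in communication complexity.

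## 3 Two Embeddings of Symmetric Networks

A network $G$ is a simple undirected graph with at least two nodes. We follow Peysakhovich and Bottou in placing no requirement on self-edges.

**Definition 1.** A real matrix $M$ *represents* $G$ if, for all $i\ne j$, we have $M_{ij}>0$ when $i$ and $j$ are linked and $M_{ij}<0$ when they are not. A symmetric $M$ *errs* on each pair $\{i,j\}$ where this condition fails.

Equivalently, $M$ represents $G$ when the logistic loss of $\lambda M$ tends to zero as $\lambda\to\infty$. We compare two models:

$$\text{two embeddings:}\quad M_{ij}=t_i\cdot c_j+b_i+\tilde b_j,\qquad t_i,c_i\in\mathbb R^d,$$

$$\text{AR:}\quad M_{ij}=a_i\cdot a_j-r_i\cdot r_j+b_i+b_j,\qquad a_i\in\mathbb R^p,\ r_i\in\mathbb R^q.$$

The scalars $b_i,\tilde b_i$ are node biases. They absorb any threshold in the link function. Let $\mathrm{tc}(G)$ be the least $d$, and $\mathrm{ar}(G)$ the least $p+q$, with which the respective model represents $G$. Let $\mathrm{tc}_0(G)$ and $\mathrm{ar}_0(G)$ be the same quantities with all biases zero.

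Write $n_+(M)$ and $n_-(M)$ for the numbers of positive and negative eigenvalues of a symmetric matrix. The matrix $(b_i+b_j)$ has at most one of each, so every AR score matrix satisfies

$$n_+(M)\le p+1,\qquad n_-(M)\le q+1. \tag{1}$$

The quantity $\mathrm{ar}_0(G)$ is the least rank of a symmetric matrix representing $G$. Hence $\mathrm{ar}_0\le\mathrm{ar}+2$, and similarly $\mathrm{tc}_0\le\mathrm{tc}+2$.

**Proposition 1.** *Every network satisfies $\mathrm{ar}(G)\le2\,\mathrm{tc}(G)$ and $\mathrm{ar}_0(G)\le2\,\mathrm{tc}_0(G)-1$.*

The first inequality is the known symmetrization, and the second is a small refinement of it. All proofs are in the Appendix.

## 4 Extremal Examples

Consider two communities whose members are described by the same $d$ attributes. Similar members link in the first community, and dissimilar members link in the second. A two-embedding model can use the same coordinates for both, with $c_i=t_i$ in the first and $c_i=-t_i$ in the second. In an AR model each coordinate either attracts everywhere or repels everywhere, so the communities seem to need separate coordinates.

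Proving this requires ruling out every other placement of the nodes, including those unrelated to the original attributes. For suitable communities we can do so exactly.

**Proposition 2.** *For every $d\ge1$ there is a network $H$ on $2(2d+3)(2^{d+1}-1)$ nodes with*

$$\mathrm{tc}(H)=d,\qquad \mathrm{ar}(H)=2d,\qquad \mathrm{tc}_0(H)=d+2,\qquad \mathrm{ar}_0(H)=2d+2.$$

Thus the first bound in Proposition 1 is attained for every $d\ge1$. Without biases, the largest AR dimension among networks with $\mathrm{tc}_0=D\ge3$ is either $2D-2$ or $2D-1$.

The construction uses cliques $V_0,\dots,V_d$. The members of $V_j$ show every possible pattern of links to the earlier cliques. In any embedding, some weighted average of them is therefore exactly orthogonal to the averages already chosen. Each average has a positive product with itself because it comes from a large clique. This produces $d+1$ positive directions. A complemented copy of the network produces $d+1$ negative ones.

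The same construction shows that a missing repel dimension can be very expensive.

**Proposition 3.** *For all $d,m\ge1$ there is a network on $m(2^{d+1}-1)$ nodes that has an AR representation with $p=0$ and $q=d$, while every AR representation with $q<d$ has $p\ge m-2$.*

For fixed $d$ this cost is linear in the number of nodes. Complete bipartite graphs give such bounds for models with no repulsion and no node biases, both for exact weights (Peysakhovich and Bottou, 2021, Proposition 4) and for thresholded scores (Fiduccia et al., 1998).

## 5 Random Networks

### 5.1 Homophily Forces Attract Dimensions

Let $x_1,\dots,x_n$ be independent uniform points on the unit sphere of $\mathbb R^d$. The random geometric network $G_{n,d}$ links $i$ and $j$ when $x_i\cdot x_j>0$. "With high probability" means with probability tending to 1 as $d\to\infty$, uniformly over $n\ge d^6$.

**Proposition 4.** *Let $n\ge d^6$. With high probability both of the following hold.*

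1. *Every symmetric $M$ with positive diagonal that represents $G_{n,d}$ has $n_+(M)\ge d-4$.*
2. *Every symmetric $M$, with any diagonal, that errs on at most $n^2/d^5$ pairs of $G_{n,d}$ has*
$$n_+(M)\ge d-2-15\,d^{1/4}\sqrt{n_-(M)}.$$

The Gram matrix of the points has $d$ positive eigenvalues, so the first part is tight to within four.

Here is the idea. Write $M_{ij}=a_i\cdot a_j-r_i\cdot r_j$. In the first part we can normalize so that $|r_i|\le|a_i|\approx1$ and $\sum_i a_ir_i^\top=0$. Now look only at pairs for which $x_i$ and $x_j$ are almost orthogonal. Their links look random, which forces their scores to be tiny on average. So $a_i\cdot a_j\approx r_i\cdot r_j$ on these pairs.

These pairs also form a very good expander. Since $a$ and $r$ are uncorrelated, the two products are then almost uncorrelated too. Quantities that are nearly equal and nearly uncorrelated must both be small. Thus the attract vectors alone must reproduce the orthogonality relation of the sphere, and that takes almost $d$ dimensions.

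### 5.2 Two Communities

Let $H_{n,d}$ have two communities of $n$ nodes, each node with an independent uniform unit vector in $\mathbb R^d$. Nodes of the first community are linked when their dot product is positive. Nodes of the second are linked when it is negative. There are no links between the communities.

**Proposition 5.** *Let $n\ge d^6$. With high probability $\mathrm{tc}(H_{n,d})\le d$, while every AR model that errs on at most $n^2/d^5$ pairs of $H_{n,d}$ has*

$$p+q\ge2d-50\,d^{3/4}.$$

The term $d^{3/4}$ comes from our handling of the free diagonal. For exact representation we can reduce it to a constant by replacing each node with a small clique.

**Proposition 6.** *For all sufficiently large $d$ there is a network $H$ on $4d^7$ nodes with $\mathrm{tc}(H)\le d$ and $\mathrm{ar}(H)\ge2d-10$.*

## 6 Conclusion

Symmetry halves the number of parameters when an embedding must reproduce edge weights. When it must reproduce links through the sign of a score, the AR model can need twice the dimension of the two-embedding model, and so essentially the same number of parameters. In our examples this happens because the same attributes attract in one part of the network and repel in another.

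Three questions remain. Without biases, we do not know whether the worst case is $2D-2$ or $2D-1$. We have not optimized the exponent in $n\ge d^6$, and we do not know whether doubling occurs when $n$ is nearly linear in $d$. Finally, our argument does not cover AR models that may err on a constant fraction of pairs.

## 7 Appendix to "The Price of Symmetry in Attract-Repel Embeddings of Undirected Networks"

### 7.1 Spectra of Random Geometric Networks

Throughout, $C$ denotes an absolute constant that may change from line to line, and $\|\cdot\|$ applied to a matrix is the operator norm.

We use Rudelson's (1999) inequality in the form given by Vershynin (2012, Theorem 5.48). Let $Z$ have $m$ i.i.d. rows $z_i$ with second moment matrix $\Sigma$, and let $L=\mathbb E\max_i|z_i|^2$. Then

$$\mathbb E\,\|Z^\top Z/m-\Sigma\|\le\max(\|\Sigma\|^{1/2}\rho,\ \rho^2),\qquad \rho=C\sqrt{L\log(2m)/m}.$$

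Put $\Delta=\|Z^\top Z/m-\Sigma\|$. Then $\|Z\|/\sqrt m-\|\Sigma\|^{1/2}$ is at most both $\Delta/\|\Sigma\|^{1/2}$ and $\sqrt\Delta$. Using the first bound when $\|\Sigma\|^{1/2}\ge\rho$ and the second otherwise gives

$$\mathbb E\Big(\|Z\|-\sqrt{m\|\Sigma\|}\Big)_+\le C\sqrt{L\log(2m)}. \tag{2}$$

This does not depend on the dimension of the rows. By monotone convergence it also holds for rows in a separable Hilbert space.

**Lemma 1.** *Let $K$ be a symmetric kernel on the sphere with $|K|\le B$ and $\mathbb E_yK(x,y)^2\le B$ for all $x$. Suppose its integral operator has norm at most $\kappa$. Let $K_n$ have entries $K(x_i,x_j)$ off the diagonal and zeros on it. If $n\ge2$ and $n\ge B\log n$, then*

$$\mathbb E\big(\|K_n\|/n-\kappa\big)_+\le C\sqrt{B\log n/n}.$$

*Proof.* Fix a partition of the indices into $I$ and $J$, and let $K_{IJ}$ be the corresponding block. Let $Z$ have rows $K(\cdot,x_j)\in L^2$ for $j\in J$. Their second moment operator is the square of the integral operator, so (2) gives

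$$\mathbb E\big(\|Z\|-\kappa\sqrt{|J|}\big)_+\le C\sqrt{B\log n}.$$

Given $(x_j)_{j\in J}$, the rows of $K_{IJ}$ are i.i.d. Their second moment matrix is the Gram matrix of the rows of $Z$, which has norm $\|Z\|^2$.

Let $X_i$ be the squared length of row $i$ of $K_{IJ}$. Given $x_i$, it is a sum of independent terms in $[0,B^2]$, each with mean at most $B$. Since $e^u\le1+2u$ on $[0,1]$, we get $\mathbb Ee^{X_i/B^2}\le e^{2n/B}$. Hence $\mathbb E\max_iX_i\le B^2\log n+2nB\le3nB$. Applying (2) conditionally, followed by Jensen's inequality and the bound on $\|Z\|$, gives

$$\mathbb E\big(\|K_{IJ}\|-\kappa\sqrt{|I||J|}\big)_+\le C\sqrt{nB\log n}.$$

Now choose the partition uniformly at random. Each pair is separated with probability $1/2$, so $K_n$ is twice the average of the matrices that keep only its $I\times J$ and $J\times I$ blocks. Each such matrix has norm $\|K_{IJ}\|$. The lemma follows by convexity, since $2\sqrt{|I||J|}\le n$. ∎

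Set $\tau=d^{-2.1}$ and $\gamma=\Pr(|x_1\cdot x_2|\le\tau)$. The density of $x_1\cdot x_2$ is of order $\sqrt d$ on $[-d^{-1/2},d^{-1/2}]$, so $1/\gamma=O(d^{1.6})$. Let $w(t)=\mathbf 1[|t|\le\tau]/\gamma$. Define three matrices with zero diagonal by

$$W_{ij}=w(x_i\cdot x_j),\qquad S_{ij}=\operatorname{sign}(x_i\cdot x_j),\qquad T_{ij}=W_{ij}S_{ij}\qquad(i\ne j).$$

For a family $f=(f_1,\dots,f_n)$ of vectors in any Euclidean space and an $n\times n$ matrix $Y$, write

$$\bar f=\frac1n\sum_if_i,\qquad \|f\|^2=\frac1n\sum_i|f_i|^2,\qquad Y[f]=\frac1{n^2}\sum_{i,j}Y_{ij}\,f_i\cdot f_j.$$

**Lemma 2.** *Let $n\ge d^6$ and $\eta=2\tau$. With high probability, every family $f$ satisfies*

$$-\Big(\frac1{d-1}+\eta\Big)\|f\|^2\le W[f]-|\bar f|^2\le\Big(\frac3{d^2}+\eta\Big)\|f\|^2, \tag{3}$$

$$|T[f]|\le\eta\|f\|^2, \tag{4}$$

$$-3d^{-3/2}\|f\|^2\le S[f]\le2d^{-1/2}\|f\|^2. \tag{5}$$

*Proof.* We recall standard facts about spherical harmonics. Let $P_j$ be the Gegenbauer polynomial for the sphere in $\mathbb R^d$, normalized by $P_j(1)=1$. Let $N_j$ be the dimension of the harmonics of degree $j$. It increases with $j$, and

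$$N_1=d,\qquad N_2=(d+2)(d-1)/2,\qquad N_3\ge d^3/6.$$

The projection onto degree $j$ has the positive semidefinite kernel $N_jP_j(x\cdot y)$. By the Funk–Hecke formula, a kernel $h(x\cdot y)$ acts on degree $j$ with eigenvalue $\mathbb E[h(t)P_j(t)]$, where $t=x_1\cdot x_2$. Laplace's formula states that

$$P_j(t)=\mathbb E\,z^j,\qquad z=t+\mathrm i\sqrt{1-t^2}\,\xi,$$

where $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. This variable has $\mathbb E\xi^4=3/(d^2-1)$ and $\mathbb E(1-\xi^2)^{-1}=(d-3)/(d-4)$.

*Polynomials near zero.* Let $|t|\le\tau$ and $y=|z|^2$. Then $y\le\tau^2+\xi^2$ and $1-y=(1-t^2)(1-\xi^2)$. We have

$$P_2(t)=\frac{dt^2-1}{d-1}\in\Big[-\frac1{d-1},\,0\Big],\qquad |P_j(t)|\le\mathbb Ey^2\le\frac3{d^2}+O(d^{-4})\quad(j\ge4).$$

For odd $j=2k+1\ge3$, the inequality $|\cos j\phi|\le j|\cos\phi|$ gives

$$|\operatorname{Re}z^j|\le j|t|y^k\le3|t|\,ky^k\le3|t|\frac y{1-y}.$$

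For large $d$,

$$\mathbb E\frac y{1-y}=\frac{d-3}{(d-4)(1-t^2)}-1\le\frac13.$$

Since also $P_1(t)=t$, we obtain $|P_j(t)|\le\tau$ for every odd $j$.

*Sampling error.* We apply Lemma 1 to five kernels below, each with $B=O(d^{1.6})$. Its right side is then $O(d^{-2.2}\sqrt{\log d})=o(\tau)$. By Markov's inequality, with high probability all five satisfy $\|K_n\|/n\le\kappa+\tau$, and so $|K_n[f]|\le(\kappa+\tau)\|f\|^2$.

*Proof of (3).* The eigenvalues $w_j$ of $w$ are averages of $P_j$ over $|t|\le\tau$. We have $w_0=1$, and $w_j=0$ for odd $j$. So the kernel $K=w-1$ has norm at most $1/(d-1)$. Since $W=\mathbf 1\mathbf 1^\top-I+K_n$, the lower bound follows.

Next take $K=w-1-w_2N_2P_2$. It has norm at most $3/d^2+O(d^{-4})$, and $|w_2N_2|\le d$. Let $\Pi$ be the positive semidefinite matrix with entries $N_2P_2(x_i\cdot x_j)$. Then

$$W=\mathbf 1\mathbf 1^\top+w_2\Pi-(1+w_2N_2)I+K_n.$$

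The upper bound follows because $w_2\le0$ and $d/n=o(\tau)$.

*Proof of (4).* The kernel $w(t)\operatorname{sign}(t)$ is odd. Its eigenvalues vanish in even degrees and are at most $\tau$ in absolute value in odd degrees.

*Proof of (5).* The eigenvalues $s_j$ of $\operatorname{sign}(t)$ vanish for even $j$, and Parseval's identity gives $\sum_jN_js_j^2=1$. So this kernel has norm at most $d^{-1/2}$, which gives the upper bound.

Also $s_1=\mathbb E|t|\in(0,d^{-1/2}]$, and the kernel $K=\operatorname{sign}(t)-s_1d\,t$ has norm at most $N_3^{-1/2}\le\sqrt6\,d^{-3/2}$. If $\Gamma$ is the Gram matrix of the $x_i$, then $S=s_1d\,(\Gamma-I)+K_n$. The lower bound follows because $\Gamma$ is positive semidefinite and $\sqrt6<3$. ∎

### 7.2 Unions, Cliques and Normalization

Write $\overline G$ for the complement of $G$ and $\sqcup$ for disjoint union. Negating contexts and biases shows that $\mathrm{tc}(\overline G)=\mathrm{tc}(G)$.

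**Lemma 3.** *If $d\ge1$ and $\mathrm{tc}(G_1),\mathrm{tc}(G_2)\le d$, then $\mathrm{tc}(G_1\sqcup G_2)\le d$.*

*Proof.* Keep the model for $G_1$. Fix a unit vector $e$. For each node of $G_2$, replace $t_i,c_i,b_i,\tilde b_i$ by

$$t_i+\lambda e,\qquad c_i+\lambda e,\qquad b_i-\lambda e\cdot t_i-\lambda^2/2,\qquad \tilde b_i-\lambda e\cdot c_i-\lambda^2/2.$$

Scores within $G_2$ do not change. Scores between the two networks, in either direction, are $-\lambda^2/2+O(\lambda)$. They are negative for large $\lambda$. ∎

Say that $G$ *forces $k$* if every symmetric matrix with positive diagonal that represents $G$ has $n_+\ge k$. Let $G[m]$ be obtained by replacing each node of $G$ with a clique of $m$ copies. Copies of different nodes are linked exactly when the originals are.

**Lemma 4.** *Suppose $G$ forces $k$.*

1. *If a symmetric $M$ represents $G[m]$, then $n_+(M)\ge k$ or $n_-(M)\ge m-1$.*
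2. *If $m\ge2k+1$, then $\mathrm{ar}_0\big(G[m]\sqcup\overline{G[m]}\big)\ge2k$.*

*Proof.* Suppose $n_-(M)\le m-2$. By interlacing, the $m\times m$ block of each clique has at least two nonnegative eigenvalues. Its off-diagonal entries are positive. The Perron–Frobenius theorem, applied after adding a multiple of $I$, shows that its top eigenvalue is simple and has a positive eigenvector. That eigenvalue is therefore strictly positive.

Let $U$ have these eigenvectors, extended by zeros, as its columns. Then $U^\top MU$ represents $G$ and has positive diagonal. So $n_+(M)\ge n_+(U^\top MU)\ge k$.

For the second part, suppose a symmetric $M$ of rank at most $2k-1\le m-2$ represents the union. Let $M_1,M_2$ be its two diagonal blocks. Both $M_1$ and $-M_2$ represent $G[m]$ and have rank at most $m-2$. The first part and interlacing give $n_+(M)\ge k$ and $n_-(M)\ge k$, a contradiction. ∎

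**Lemma 5.** *Let $M\ne0$ be symmetric, with $p=n_+(M)$ and $q=n_-(M)$, and let $0<\theta\le1$. There are $a_i\in\mathbb R^p$ and $r_i\in\mathbb R^q$ such that $a_i\cdot a_j-r_i\cdot r_j$ has the sign of $M_{ij}$ whenever $M_{ij}\ne0$, and*

$$|a_i|^2+\theta|r_i|^2=1\ \text{ for all }i,\qquad \sum_ia_ir_i^\top=0.$$

*Proof.* Let $J=\operatorname{diag}(I_p,-I_q)$. The eigendecomposition gives $M_{ij}=v_i^\top Jv_j$ for vectors $v_i$ spanning $\mathbb R^{p+q}$. Perturb them slightly so that every $v_i^\top Jv_i$ is nonzero. This preserves the span and the signs of the nonzero entries.

For $v=(a,r)$ let $\nu(v)=|a|^2+\theta|r|^2$. On the closed matrix group $\{g:g^\top Jg=J\}$ consider

$$F(g)=\sum_i\log\nu(gv_i).$$

Each term is bounded below, because $\nu(gv_i)\ge\theta|gv_i|^2\ge\theta|v_i^\top Jv_i|$. Since the $v_i$ span, the largest term tends to infinity as $\|g\|\to\infty$. So $F$ has a minimizer. After applying it to the $v_i$, we may assume it is the identity.

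Write $v_i=(a_i,r_i)$. For any $p\times q$ matrix $E$, the group contains the curve

$$g(s)=\exp\left(s\begin{pmatrix}0&E\\E^\top&0\end{pmatrix}\right).$$

The derivative of $F(g(s))$ at $s=0$ is $2(1+\theta)\sum_ia_i^\top Er_i/\nu(v_i)$. It vanishes for every $E$, so $\sum_ia_ir_i^\top/\nu(v_i)=0$. Dividing each $v_i$ by $\sqrt{\nu(v_i)}$ finishes the proof. ∎

### 7.3 Proofs of Main Text Results

**Proof of Proposition 1.** If $M$ represents $G$, so does $(M+M^\top)/2$. For a two-embedding model this is the AR model with $a_i=(t_i+c_i)/2$, $r_i=(t_i-c_i)/2$ and biases $(b_i+\tilde b_i)/2$.

Without biases, let $M_{ij}=t_i\cdot c_j$ have dimension $D=\mathrm{tc}_0(G)$. Perturb the vectors so that $M_{11}\ne0$. Multiply each row $i\ne1$ by $M_{1i}/M_{i1}>0$. The matrix still represents $G$, and its first row and first column are now the same vector $u$. The matrix $M-uu^\top/M_{11}$ has rank at most $D-1$. So $(M+M^\top)/2$ has rank at most $1+2(D-1)$. ∎

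**Proof of Proposition 2.** Let $e_0,\dots,e_d$ be the standard basis of $\mathbb R^{d+1}$, and let $\varepsilon=1/(d+1)$. For $0\le j\le d$ put

$$V_j=\Big\{e_j+\varepsilon\sum_{i<j}\sigma_ie_i\ :\ \sigma\in\{\pm1\}^j\Big\}.$$

Let $F_d$ be the network on these $2^{d+1}-1$ vectors that links pairs with positive dot product. Each $V_j$ is a clique, since its dot products are at least $1-d\varepsilon^2$. For $i<j$, the member of $V_j$ with signs $\sigma$ has dot product within $d\varepsilon^2<\varepsilon$ of $\varepsilon\sigma_i$ with every member of $V_i$. So it is linked to all of $V_i$ if $\sigma_i=1$, and to none of $V_i$ otherwise.

*Upper bound.* Let $h$ be the unit vector in the direction $e_0+\dots+e_d$. Every node has positive dot product with $h$. After positive rescaling it has the form $h+z$ with $z\perp h$. The dot products become $1+z\cdot\tilde z$, which is an AR model with $p=d$, $q=0$ and all biases $1/2$. Giving copies the same vector yields such a model for $F_d[m]$. In particular $\mathrm{tc}(F_d[m])\le d$.

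*The network $F_d$ forces $d+1$.* Let $M$ be symmetric with positive diagonal and represent $F_d$. We construct probability vectors $u_j$ supported on $V_j$ with $u_j^\top Mu_i=0$ for $i<j$. Let $u_0$ be the indicator of the single node of $V_0$. Given $u_0,\dots,u_{j-1}$, associate with each $v\in V_j$ the point

$$\big((Mu_0)_v,\dots,(Mu_{j-1})_v\big)\in\mathbb R^j.$$

Its coordinates have the signs $\sigma$ of $v$. So there is one such point in every open orthant, and no linear functional is positive on all of them. The origin therefore lies in their convex hull. Let $u_j$ be the weights of a convex combination that equals zero.

All entries of $M$ on $V_j\times V_j$ are positive, so $u_j^\top Mu_j>0$. Thus $M$ is positive definite on the span of $u_0,\dots,u_d$, and $n_+(M)\ge d+1$.

*Conclusion.* Let $m=2d+3$ and $H=F_d[m]\sqcup\overline{F_d[m]}$. Lemma 3 gives $\mathrm{tc}(H)\le d$, and Lemma 4 gives $\mathrm{ar}_0(H)\ge2d+2$. By Proposition 1,

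$$2d+2\le\mathrm{ar}_0(H)\le\mathrm{ar}(H)+2\le2\,\mathrm{tc}(H)+2\le2d+2,$$

so equality holds throughout. Finally, $\mathrm{tc}_0(H)\le d+2$ and $2\,\mathrm{tc}_0(H)-1\ge2d+2$ give $\mathrm{tc}_0(H)=d+2$. ∎

**Proof of Proposition 3.** Take $\overline{F_d[m]}$. Negating the model for $F_d[m]$ above gives a representation with $p=0$ and $q=d$. Now let $M$ be the score matrix of an AR representation with $q<d$. Then $-M$ represents $F_d[m]$, and $n_+(-M)\le d$ by (1). Lemma 4 gives $n_+(M)=n_-(-M)\ge m-1$. By (1) again, $p\ge m-2$. ∎

**Proof of Proposition 4.** Assume that $d$ is large and that (3), (4) and (5) hold. Let $M$ err on at most $\delta n^2$ ordered pairs, where $\delta=0$ in the first part and $\delta=2d^{-5}$ in the second. In this proof put $p=n_+(M)$ and $q=n_-(M)$.

Apply Lemma 5 with a value of $\theta$ chosen below, and replace $M$ by the matrix $(a_i\cdot a_j-r_i\cdot r_j)$. This creates no new errors and preserves a positive diagonal. Let $\beta=\|r\|^2$. Then

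$$|a_i|\le1,\qquad \|a\|^2=1-\theta\beta,\qquad |M_{ij}|\le1/\theta.$$

Write $\operatorname{avg}$ for the average over all $n^2$ ordered pairs.

*Scores of nearly orthogonal pairs are small.* Where $M$ does not err, $W_{ij}|M_{ij}|=T_{ij}M_{ij}$. Where it errs, the two sides differ by at most $2/(\gamma\theta)$. By (4),

$$\operatorname{avg}W_{ij}|M_{ij}|\le T[a]-T[r]+\frac{2\delta}{\gamma\theta}\le\eta(1+\beta)+\frac{2\delta}{\gamma\theta}. \tag{6}$$

*Separating attraction from repulsion.* Consider the families of matrices $f_i=a_ia_i^\top$ and $g_i=a_ir_i^\top$, with the Frobenius inner product. We have $f_i\cdot f_j-g_i\cdot g_j=(a_i\cdot a_j)M_{ij}$. Since $|a_i\cdot a_j|\le1$ and $W_{ij}\ge0$,

$$W[f]-W[g]\le\operatorname{avg}W_{ij}|M_{ij}|. \tag{7}$$

Now $\|f\|^2\le1$, $\|g\|^2\le\beta$ and $\bar g=0$. The two sides of (3) give

$$W[f]\ge|\bar f|^2-\frac1{d-1}-\eta,\qquad W[g]\le\Big(\frac3{d^2}+\eta\Big)\beta. \tag{8}$$

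The $p\times p$ matrix $\bar f$ has trace $1-\theta\beta$, so $(1-\theta\beta)^2\le p\,|\bar f|^2$ by Cauchy–Schwarz. Combining this with (6), (7) and (8),

$$(1-\theta\beta)^2\le p\left(\frac1{d-1}+\frac{3\beta}{d^2}+2\eta(1+\beta)+\frac{2\delta}{\gamma\theta}\right). \tag{9}$$

*First part.* A positive diagonal means $|r_i|<|a_i|\le1$, so $\beta\le1$. With $\delta=0$, inequality (9) gives

$$(1-\theta)^2\le p\Big(\frac1{d-1}+\frac3{d^2}+4\eta\Big)=\frac pd\Big(1+\frac{4+o(1)}d\Big).$$

Letting $\theta\to0$ yields $p\ge d-4-o(1)$. Since $p$ is an integer, $p\ge d-4$ for large $d$.

*Second part.* Take $\theta=1/d$, so that $\beta\le d$ and $|M_{ij}|\le d$. Then $2\delta/(\gamma\theta)=O(d^{-2.4})$. For large $d$, inequality (9) gives

$$\Big(1-\frac\beta d\Big)^2\le\frac pd\Big(1+\frac{2+4\beta}d\Big).$$

For $u,z\ge0$ we have $(1-u)^2/(1+z)\ge1-2u-z$. Therefore

$$p\ge d-2-6\beta. \tag{10}$$

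It remains to bound $\beta$. Off the diagonal, $|M_{ij}|=S_{ij}M_{ij}$ wherever $M$ does not err. So (5) gives

$$\operatorname{avg}|M_{ij}|\le S[a]-S[r]+d\Big(2\delta+\frac1n\Big)\le2d^{-1/2}+3\beta d^{-3/2}+O(d^{-4})\le6d^{-1/2}.$$

Hence $\operatorname{avg}M_{ij}^2\le6\sqrt d$. On the other hand, with $h_i=r_ir_i^\top$,

$$\operatorname{avg}M_{ij}^2=|\bar f|^2-2|\bar g|^2+|\bar h|^2\ge|\bar h|^2.$$

The $q\times q$ matrix $\bar h$ has trace $\beta$, so $\beta^2\le q\,|\bar h|^2\le6q\sqrt d$. Substituting into (10) and using $6\sqrt6<15$ completes the proof. ∎

**Proof of Proposition 5.** Almost surely, the first community is a copy of $G_{n,d}$ and the second is the complement of another copy. Each has $\mathrm{tc}\le d$, so $\mathrm{tc}(H_{n,d})\le d$ by Lemma 3. With high probability Proposition 4 holds for both copies.

Let $M$ be an AR score matrix that errs on at most $n^2/d^5$ pairs, and let $M_1,M_2$ be its diagonal blocks. We may assume $p+q\le2d-1$. By (1) and interlacing, each block then has at most $2d$ eigenvalues of either sign. Applying the second part of Proposition 4 to $M_1$ and to $-M_2$ gives

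$$\min(p+1,\,q+1)\ge d-2-15\sqrt2\,d^{3/4}.$$

So $p+q\ge2d-6-30\sqrt2\,d^{3/4}\ge2d-50\,d^{3/4}$. ∎

**Proof of Proposition 6.** For large $d$, Proposition 4 gives an outcome $G$ of $G_{d^6,d}$ that forces $d-4$ and has no orthogonal pair of points. Let $H=G[2d]\sqcup\overline{G[2d]}$, which has $4d^7$ nodes. Giving every copy of node $i$ the target and context $x_i$ represents $G[2d]$. So $\mathrm{tc}(H)\le d$ by Lemma 3. Lemma 4 gives $\mathrm{ar}_0(H)\ge2d-8$, and therefore $\mathrm{ar}(H)\ge2d-10$. ∎
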